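\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\top}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Parallel MPC for Uncertain Linear Networks with a Nearly Maximal Feasible Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the recursive feasibility theorem of Shi, Jiang, Oravec, and Houska for real-time parallel model predictive control (MPC) to robustly stabilizable linear networks with local polytopic disturbances and model uncertainty. The constraint sets are separable, compact, and convex, with the origin in their interior. Suppose that some causal controller, possibly centralized and nonlinear, can meet the constraints shrunk by a factor $1-\varepsilon$ when started at the origin. Then an explicit number of cold-started iterations of a new parallel scheme enforces the original constraints from every state from which the shrunk ones can be met. On lattices with uniformly bounded data and stabilizability constants, this number is polynomial in $1/\varepsilon$ and independent of the network size. The number of decoupled projections per subsystem is also independent of the size, but exponential in a power of $1/\varepsilon$. Examples show that margins based on linear feedback cannot give this guarantee, that the earlier algorithm can need a number of iterations proportional to the network size, and that on general graphs of bounded degree the guarantee is unattainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
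\end{abstract}

\section{Introduction}

A model predictive controller that runs in real time must stop its solver early. Under state constraints, the resulting error can drive the plant to a state from which a violation is unavoidable. The usual remedy is constraint tightening, which has been combined with dual first order methods in~\cite{Rubagotti,Giselsson,Koehler}. Shi, Jiang, Oravec, and Houska~\cite{Shi} constructed separable margins for the parallel scheme of~\cite{Jiang} and proved that finitely many iterations ensure recursive feasibility. Their theorem concerns an exactly known plant. Its bound contains the initialization error and an unspecified convergence rate, and its margins rely on a fixed linear feedback. The later ADMM analysis in~\cite{Srikanthan} also concerns known plants.

\bigskip
\noindent
For uncertain plants, the available methods trade scalability against conservatism. Tube methods, affine disturbance feedback, and their distributed versions~\cite{Chisci,Goulart,AmoAlonso,vanDijk} are tractable, but they restrict the predicted feedback and can therefore be infeasible when a safe controller exists. Scenario trees~\cite{Scokaert} and invariant set iterations~\cite{Blanchini,Rungger} avoid this loss, but they do not scale: $n$ subsystems with $q$ uncertainty vertices each generate $q^n$ branches per stage. Near-optimality of localized controllers is known where the optimal solution decays in space, as in unconstrained linear-quadratic control~\cite{Shin,Xu}. Iteration counts that do not grow with $n$ have been observed numerically in~\cite{Stomberg}.

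\bigskip
\noindent
This paper shows that arbitrarily small conservatism and a size-independent effort per subsystem are compatible, provided that the graph has polynomial growth and the data and stabilizability constants are uniformly bounded. The guarantee is worst-case, it accounts for early termination, and it is measured against all causal centralized controllers. We are not aware of an earlier result of this kind. The improvement over~\cite{Shi} requires a different iteration and compact constraint sets. Our bound is polynomial in the inverse margin, so the logarithmic bound of~\cite{Shi} may be smaller for one fixed nominal plant.

Several ingredients are borrowed. Contractive sets and scenario trees are classical~\cite{Blanchini,Scokaert}, and residuals of the dynamics are treated as disturbances as in~\cite{Koehler}. Averaging solutions of overlapping local problems is a technique from local linear programming~\cite{Floreen}. The inner iteration is dual extrapolation~\cite{Nesterov} with an explicit variant of Sherman's area-convex regularizer~\cite{Sherman,Jambulapati}.

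\subsection*{Outline}
Section~\ref{sec:problem} states the problem and recalls the theorem of~\cite{Shi}. Section~\ref{sec:feas} shows that inexact predictions suffice to keep a nearly maximal set invariant. Section~\ref{sec:rt} computes such predictions in parallel and contains the main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:cases} analyzes three examples.

\subsection*{Notation}
The Euclidean and spectral norms are written $|\cdot|$. For a partitioned vector, $\|x\|_\infty \defeq \max_i |x_i|$. The projection onto a closed convex set $S$ is $\Pi_S$, the Pontryagin difference is $\ominus$, and logarithms are natural.

\section{Parallel MPC for Networks}
\label{sec:problem}

We consider $n$ subsystems on the vertices of an undirected graph, with dynamics
\begin{equation}
\label{eq:plant}
x_i^+ = \sum_{j:\, \dist(i,j)\le 1} \big( A_{ij}(\omega_i) x_j + B_{ij}(\omega_i) u_j \big) + w_i(\omega_i) ,
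\end{equation}
or, in stacked form, $x^+ = f(x,u,\omega) \defeq A(\omega)x+B(\omega)u+w(\omega)$. The indices $\omega_i\in\{1,\dots,q\}$ select vertices of local uncertainty polytopes. They may change arbitrarily at each step and are unknown when $u$ is chosen. The \emph{nominal case} is $q=1$, $w=0$. Let $v(s)\le n$ be the largest number of vertices in a graph ball of radius $s$.

The constraints are $x\in\mathbb X=\prod_i\mathbb X_i$ and $u\in\mathbb U=\prod_i\mathbb U_i$. All factors are compact and convex, lie in the unit ball, and contain the ball of radius $r_0>0$ about the origin. The stage cost is $\ell(x,u)=|x|^2+|u|^2$. Any separable positive definite quadratic cost can be normalized in this way by local changes of coordinates and a common scaling. An unstructured plant corresponds to $n=1$. With $\bar A_{ij}\defeq\max_{\omega_i}|A_{ij}(\omega_i)|$, and $\bar B_{ij}$, $\bar w_i$ defined likewise, we fix $L$ such that, for all $i$,
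\begin{equation}
\label{eq:L}
1+\bar w_i+\sum_j(\bar A_{ij}+\bar B_{ij})\le \frac L2 , \qquad 1+\sum_j(\bar A_{ji}+\bar B_{ji})\le \frac L2 .
\end{equation}

\subsection{The centralized benchmark}
A \emph{plan} is a sequence $\xi=(\xi_k)_{k\ge0}$ in which $\xi_k=(x_k,u_k)$ is a function of the past uncertainty vectors $\omega_0,\dots,\omega_{k-1}$. From now on, the first index is the stage and the second the subsystem. A plan is \emph{admissible} if all its values lie in $\mathbb X\times\mathbb U$. For a discount factor $\alpha\in(0,1]$, we set
\[
\|\xi\|^2\defeq\E\sum_{k\ge0}\alpha^k\ell(x_k,u_k), \qquad
\|\xi\|_\infty\defeq\sup_{k,\omega}\max\{\|x_k\|_\infty,\|u_k\|_\infty\},
\]
where $\E$ refers to independent, uniformly distributed $\omega_{k,i}$. This distribution only defines the cost; constraints must hold in every scenario.

Let $\mathcal C_\varepsilon$ be the set of initial states of plans that satisfy $x_{k+1}=f(x_k,u_k,\omega_k)$ and take values in $(1-\varepsilon)(\mathbb X\times\mathbb U)$. Let $J_\varepsilon(x)$ be the infimum of $\|\xi\|^2$ over such plans with $x_0=x$. Thus, $\mathcal C_0$ is the maximal robust control invariant set, outside of which no controller is safe.

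\subsection{The nominal guarantee}
\label{sec:review}
In~\cite{Shi}, the plant is nominal and the constraints are polyhedral. One chooses a gain $K$ and an ellipsoid $\mathbb Z$ with inner radius $r_{\mathbb Z}$ and $(A+BK)\mathbb Z\subseteq\beta_0\mathbb Z$, where $\beta_0<1$. Each iteration first solves one quadratic program (QP) per stage, subject to
\begin{equation}
\label{eq:old}
u_k\in\mathbb U\ominus(1-\beta_0^k)K\mathbb Z, \qquad Ax_k+Bu_k\in\mathbb X\ominus(1-\beta_0^{k+1})\mathbb Z ,
\end{equation}
and then a consensus QP that enforces the dynamics. Suppose that the tightened problem is feasible and has the same value as its infinite-horizon version. Then \cite[Thm.~1]{Shi} states that, for some $\kappa<1$,
\begin{equation}
\label{eq:oldbound}
\overline m\ \ge\ \log_\kappa\left(\frac{(1-\beta_0)\,r_{\mathbb Z}}{(1+\kappa)\,\sigma\Delta}\right)-1
\end{equation}
iterations ensure recursive feasibility. Here, $\sigma$ depends on $B$ and the cost, and $\Delta$ measures the error of the primal-dual initialization.

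\section{Contractive Plans and Feasibility}
\label{sec:feas}

We create a margin by predicting with the inflated dynamics $f/\beta$, where $0<\beta<1$. This leaves the constraint sets, and hence their separability, untouched.

\subsection{Defects and corrections}
The \emph{defect} $d(\xi)$ of a plan is the sequence
\[
d_k\defeq L^{-1}\big(\beta x_{k+1}-f(x_k,u_k,\omega_k)\big),
\]
and the plan is \emph{exact} if $d(\xi)=0$. We write $d(\xi)=M\xi-h$, with $M$ linear and $h_k=w(\omega_k)/L$. Defects are measured by $\|d\|^2\defeq\E\sum_k\alpha^{k+1}|d_k|^2$ and $\|d\|_\infty\defeq\sup_{k,\omega}\|d_k\|_\infty$.

\begin{assumption}
\label{ass:g}
There is a constant $g\ge1$ with the following property. For every bounded sequence $d_k(\omega_0,\dots,\omega_k)$ there is a plan $e$, called a correction, with
\[
e_0=0,\qquad Me=d,\qquad \|e\|_\infty\le g\|d\|_\infty,\qquad \|e\|\le g\|d\| .
\]
\end{assumption}

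Corrections occur only in the analysis and need not be linear or local. The assumption is a quantitative form of robust stabilizability.

\begin{proposition}
\label{prop:g}
Let $0<\beta_0<\beta$. Under either of the following conditions, Assumption~\ref{ass:g} holds for all $g\ge G/(\beta-\beta_0)$, where $G\ge1$ is independent of $\beta$.
\begin{enumerate}
\item[a)] For some gain $K$, all products of $k\ge0$ matrices $A(\omega)+B(\omega)K$ have norm at most $C\beta_0^k$, and $K$ has norm at most $C_K$, in the norms induced by both $|\cdot|$ and $\|\cdot\|_\infty$. In this case, $G=LC(1+C_K)$.
\item[b)] There is a compact convex neighborhood $\mathbb Z$ of the origin such that every $x\in\mathbb Z$ admits a $u\in\mathbb U$ with $A(\omega)x+B(\omega)u\in\beta_0\mathbb Z$ for all $\omega$.
\end{enumerate}
\end{proposition}

\textit{Proof.} Write $e_k=(e_k^x,e_k^u)$, start at $e_0=0$, and set
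\[
\beta e^x_{k+1}=A(\omega_k)e^x_k+B(\omega_k)e^u_k+Ld_k .
\]
In case a), take $e^u_k=Ke^x_k$. Then
$|e^x_{k+1}|\le LC\sum_{j=0}^k\beta_0^{j}\beta^{-j-1}|d_{k-j}|$,
and the same holds for $\|\cdot\|_\infty$. The kernel of this convolution sums to $LC/(\beta-\beta_0)$. Young's inequality and $\alpha\le1$ give both bounds. In case b), scaling the given inputs yields a feedback of linear growth that contracts the gauge of $\mathbb Z$ by the factor $\beta_0$. The gauge is subadditive and comparable to both norms, so the same estimate holds with a plant-dependent constant.\qed

\subsection{Admissible set}
Let $\mathcal A$ be the convex set of initial states of exact admissible plans. For $x\in\mathcal A$, let $V(x)\in[0,\infty]$ be the infimum of $\|\xi\|^2$ over these plans with $x_0=x$. The next assumption says that the disturbances can be rejected with some reserve.

\begin{assumption}
\label{ass:r}
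There are $r\in(0,1]$ and an exact plan $\xi^\circ$ with $x^\circ_0=0$ such that $\xi^\circ+e$ is admissible for every plan $e$ with $\|e\|_\infty\le r$.
\end{assumption}

If $w=0$, this holds for every $r\le r_0$ with $\xi^\circ=0$, and we always make this choice. The following result bounds the conservatism of the construction.

\begin{proposition}
\label{prop:max}
Let $0<\varepsilon<1$, and let Assumption~\ref{ass:g} hold with $g(1-\beta)\le\varepsilon r_0$. Then $\mathcal C_\varepsilon\subseteq\mathcal A$, and $V\le(1+\varepsilon/2)^2J_\varepsilon$ on $\mathcal C_\varepsilon$. If $0\in\mathcal C_\varepsilon$, then Assumption~\ref{ass:r} holds with $r=\varepsilon r_0/2$.
\end{proposition}

\textit{Proof.} A plan $\xi$ as in the definition of $\mathcal C_\varepsilon$ has defect $d_k=-(1-\beta)x_{k+1}/L$. Since $L\ge2$, its correction satisfies $\|e\|_\infty\le\varepsilon r_0/2$ and $\|e\|\le\varepsilon\|\xi\|/2$. The plan $\xi-e$ is exact and has the same initial state. By convexity, $\xi$ stays admissible when each block is moved by at most $\varepsilon r_0$. The correction uses at most half of this distance.\qed

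\begin{remark}
For compact constraint sets and $\beta$ close to $1$, the set $\mathcal A$ also contains every state in $\mathbb X$ covered by~\cite[Thm.~1]{Shi}. Indeed, correct an infinite trajectory satisfying~\eqref{eq:old} with the gain $K$. Then $e_0=0$ and $e^x_k=O(1-\beta)$ uniformly. Hence $-e_k^x\in(1-\beta_0)\mathbb Z$, and the corrected plan is admissible.
\end{remark}

\subsection{Inexact plans}
The next lemma takes over the role of~\cite[Lemma~2]{Shi}.

\begin{lemma}
\label{lem:succ}
Let Assumptions~\ref{ass:g} and~\ref{ass:r} hold. Let $\xi$ be an admissible plan with $\xi_0=(x,u)$ and $\|d(\xi)\|_\infty\le(1-\beta)r/g$. Then $x^+=f(x,u,\omega_0)\in\mathcal A$ for every $\omega_0$, and
\[
\beta\ell(x,u)+\alpha\,\E V(x^+)\ \le\ \beta\big(\|\xi\|+g\|d(\xi)\|\big)^2+(1-\beta)\|\xi^\circ\|^2 .
\]
\end{lemma}

\textit{Proof.} Let $e$ be the correction of $d(\xi)$. The plan $\xi'=\xi-e$ is exact and starts with $(x,u)$, so $x^+=\beta x_1'(\omega_0)$. Let $\mathcal S$ be the operator that fixes $\omega_0$ and deletes stage $0$. Consider
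\[
\xi^+\defeq\beta\,\mathcal S\xi'+(1-\beta)\xi^\circ
=\beta\,\mathcal S\xi+(1-\beta)\Big(\xi^\circ-\frac{\beta}{1-\beta}\mathcal Se\Big).
\]
The first expression shows that $\xi^+$ is exact and starts at $x^+$. The second shows that it is admissible, because $\|e\|_\infty\le(1-\beta)r$. Convexity gives $V(x^+)\le\beta\|\mathcal S\xi'\|^2+(1-\beta)\|\xi^\circ\|^2$. It remains to use $\ell(x,u)+\alpha\E\|\mathcal S\xi'\|^2=\|\xi'\|^2$ and $\|\xi'\|\le\|\xi\|+g\|d(\xi)\|$.\qed

\section{Real-Time Parallel MPC with Robust Feasibility Guarantees}
\label{sec:rt}

The controller is determined by the parameters
\begin{equation}
\label{eq:par}
\gamma\defeq\frac{(1-\beta)r}{20g},\quad N\defeq\left\lceil\frac1\gamma\right\rceil,\quad
\varrho\defeq\min\big\{s\in\mathbb N_{\ge1}\ \big|\ v(s)\eu^{-\gamma(s-1)}\le\gamma^2\big\},
\end{equation}
and $\nu\defeq v(\varrho)$. They are an accuracy, a horizon, a window radius, and a bound on the window size. Note that $\gamma\le1/20$ and $2\le\varrho<\infty$.

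\subsection{Local scenario trees}
Every subsystem $c$ is the center of one window. Let $\pi_{cj}$ be proportional to $\eu^{-\gamma\dist(c,j)}$ if $\dist(c,j)\le\varrho$, and zero otherwise, normalized by $\sum_c\pi_{cj}=1$. Define $\mu_{ci}$ in the same way with radius $\varrho-1$.

\begin{lemma}
\label{lem:weights}
Let $\dist(i,j)\le1$. If $\mu_{ci}>0$, then $\gamma^2/(2\nu^2)\le\mu_{ci}\le2\pi_{cj}$. Moreover, arbitrary vectors $y_c$ satisfy
\begin{equation}
\label{eq:chi}
\Big|\sum_c(\pi_{cj}-\mu_{ci})y_c\Big|\le4\gamma\Big(\sum_c\pi_{cj}|y_c|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\textit{Proof.} Let $Z,Z'\in[1,\nu]$ be the normalizing sums of $\pi_{\cdot j}$ and $\mu_{\cdot i}$. Minimality of $\varrho$ gives $\eu^{-\gamma(\varrho-2)}>\gamma^2/\nu$, which implies the lower bound. If $\mu_{ci}>0$, then $\pi_{cj}>0$. Centers with $\mu_{ci}=0<\pi_{cj}$ satisfy $\dist(c,j)\ge\varrho-1$, so together they contribute at most $\gamma^2$ to $Z$. Hence $\eu^{-\gamma}Z'\le Z\le(\eu^\gamma+\gamma^2)Z'$, and $\mu_{ci}>0$ implies
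\[
1-3\gamma\le\eu^{-2\gamma}\le\mu_{ci}/\pi_{cj}\le\eu^\gamma(\eu^\gamma+\gamma^2)\le1+3\gamma .
\]
It follows that $\sum_{c:\,\pi_{cj}>0}(\pi_{cj}-\mu_{ci})^2/\pi_{cj}\le9\gamma^2+\gamma^2$. The Cauchy--Schwarz inequality yields~\eqref{eq:chi}.\qed

\bigskip
\noindent
Window $c$ uses the scenario tree of the indices $\omega_{k,i}$ with $k<N$ and $\mu_{ci}>0$. This tree has at most $q^{N\nu}$ leaves. Given a measurement $\hat x\in\mathbb X$, the window problem consists of the following blocks and rows.
\begin{itemize}
\item For each $j$ with $\pi_{cj}>0$ and each tree node of depth $k$, there is a \emph{block} $x_{k,j}$ and, if $k<N$, a block $u_{k,j}$. Such a block $b$ has the weight $\pi_b=\alpha^k\pi_{cj}\Pr(\text{node})$. Its constraint set $\mathbb S_b$ is $\mathbb X_j$ or $\mathbb U_j$, except that $\mathbb S_b=\{\hat x_j\}$ for $x_{0,j}$.
\item For each $i$ with $\mu_{ci}>0$ and each node of depth $k+1$, there is a \emph{row} $d_{k,i}=0$. Such a row $a$ has the weight $\mu_a=\alpha^{k+1}\mu_{ci}\Pr(\text{node})$.
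\end{itemize}
We again write the rows as $M\xi=h$. With the inner products and norms $\|\cdot\|_c$ defined by these weights, the problem is
\begin{equation}
\label{eq:window}
\min_\xi\ \|\xi\|_c^2\quad\text{s.t.}\quad M\xi=h,\quad \xi\in\mathbb S\defeq\textstyle\prod_b\mathbb S_b .
\end{equation}
It has no terminal ingredients, and no dynamics are imposed at distance $\varrho$ from the center. The probabilities of the children of a node add up to the probability of that node. Therefore,~\eqref{eq:L} and Lemma~\ref{lem:weights} give
\begin{equation}
\label{eq:sums}
|h_a|+\sum_b|M_{ab}|\le1,\qquad\sum_a\mu_a|M_{ab}|\le\pi_b .
\end{equation}

\subsection{Parallel iteration}
Robust feasibility needs a small residual in every row, including rows of exponentially small weight. We therefore use the penalty $\phi(s)\defeq\cosh|s|-1$. The iterate $\zeta=(p,s)$ holds one vector $p_b$ per block and one vector $s_a$ per row. It determines $z(\zeta)=(\xi,\lambda)$ through
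\begin{equation}
\label{eq:z}
\begin{aligned}
D_b&=1+\pi_b^{-1}\sum_a\mu_a|M_{ab}|\phi(s_a), &\qquad \xi_b&=\Pi_{\mathbb S_b}(p_b/D_b),\\
\theta_a(\xi)&=1-\frac12\sum_b|M_{ab}||\xi_b|^2, & \lambda_a&=\theta_a(\xi)\nabla\phi(s_a).
\end{aligned}
\end{equation}
The projections decouple over stages, subsystems, and scenarios. For polyhedral sets, they are small parametric QPs whose solution maps can be stored. Finally, let
\[
F(\xi,\lambda)\defeq(-\xi/g-M^*\lambda,\ M\xi-h),\qquad (M^*\lambda)_b=\pi_b^{-1}\sum_a\mu_aM_{ab}^\tr\lambda_a .
\]

\begin{algorithm}[htbp!]
\small
\caption{Robust parallel MPC.}
\label{alg}
\textbf{Offline:} Set $\eta=1/20$, and compute~\eqref{eq:par} and the weights.

\textbf{Online:}
\begin{enumerate}
\item Measure $\hat x$. In all windows $c$ in parallel, set $\zeta=0$ and, for $m=1,\dots,\overline m$:
\begin{enumerate}
\item Compute $\tilde\zeta=\zeta+\eta F(z(\zeta))$ and $(\xi^{(m)},\lambda^{(m)})=z(\tilde\zeta)$.
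\item Update $\zeta\leftarrow\zeta+\eta F(\xi^{(m)},\lambda^{(m)})$.
\end{enumerate}
Let $\xi^c$ be the average of $\xi^{(1)},\dots,\xi^{(\overline m)}$.
\item Apply the input $\sum_c\pi_{cj}u^c_{0,j}$ to each subsystem $j$, and return to Step~1.
\end{enumerate}
\end{algorithm}

The following estimate involves neither optimal multipliers nor a constraint qualification.

\begin{lemma}
\label{lem:solver}
Let $T=\eta\overline m$ and $d^c=M\xi^c-h$. Every feasible point $\xi^\star$ of~\eqref{eq:window} satisfies
\begin{equation}
\label{eq:key}
\frac Tg\|\xi^c\|_c^2+\sum_a\mu_a\phi(Td^c_a)\ \le\ \Big(\frac Tg+1\Big)\|\xi^\star\|_c^2 .
\end{equation}
\end{lemma}

\textit{Proof.} Define $\Psi(\zeta)\defeq\max_{\xi\in\mathbb S}H(\zeta,\xi)$, where
\[
H(\zeta,\xi)\defeq\langle p,\xi\rangle-\frac12\|\xi\|_c^2+\sum_a\mu_a\theta_a(\xi)\phi(s_a).
\]
The quadratic part of $H(\zeta,\cdot)$ is $-\frac12\sum_b\pi_bD_b|\xi_b|^2$, so the maximizer is given by~\eqref{eq:z}. Since $\frac12\le\theta_a\le1$ on $\mathbb S$, each $H(\cdot,\xi)$ is convex, and $z(\zeta)$ is a subgradient of $\Psi$. Thus,
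\[
\mathcal D(\zeta',\zeta)\defeq\Psi(\zeta')-\Psi(\zeta)-\langle z(\zeta),\zeta'-\zeta\rangle\ge0 .
\]
Put $W_a=\cosh|s_a|$ and, for $\delta=(\delta p,\delta s)$,
\[
\|\delta\|_\zeta^2\defeq\sum_b\pi_b|\delta p_b|^2/D_b+\sum_a\mu_aW_a|\delta s_a|^2 .
\]
By~\eqref{eq:sums}, the number $\pi_bD_b$ equals $\sum_a\mu_a|M_{ab}|W_a$ plus a nonnegative constant. In particular,
\begin{equation}
\label{eq:D}
\sum_a\mu_a|M_{ab}|W_a\le\pi_bD_b .
\end{equation}

We first show that
\begin{equation}
\label{eq:smooth}
\mathcal D(\zeta+\delta,\zeta)\le4\|\delta\|_\zeta^2\qquad\text{if $|\delta s_a|\le1$ for all $a$.}
\end{equation}
Both $|\nabla\phi(s)|$ and $|\nabla^2\phi(s)|$ are at most $\cosh|s|$, and $\cosh|s+s'|\le\eu^{|s'|}\cosh|s|$. Hence, $\Delta_a=\phi(s_a+\delta s_a)-\phi(s_a)$ satisfies
\[
|\Delta_a|\le(\eu-1)W_a|\delta s_a|,\qquad 0\le\Delta_a-\nabla\phi(s_a)^\tr\delta s_a\le(\eu-2)W_a|\delta s_a|^2 .
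\]
Let $\xi$ and $\xi+y$ be the maximizers at $\zeta$ and $\zeta+\delta$. Strong concavity of $H(\zeta,\cdot)$ and $|\theta_a(\xi+y)-\theta_a(\xi)|\le\sum_b|M_{ab}||y_b|$ give
\begin{align*}
\mathcal D(\zeta+\delta,\zeta)\le{}&-\frac12\sum_b\pi_bD_b|y_b|^2+\langle\delta p,y\rangle+(\eu-1)\sum_{a,b}\mu_aW_a|M_{ab}||\delta s_a||y_b|\\
&+(\eu-2)\sum_a\mu_aW_a|\delta s_a|^2 .
\end{align*}
We insert
\[
\delta p_b^\tr y_b\le\tfrac14D_b|y_b|^2+|\delta p_b|^2/D_b,\qquad
(\eu-1)|\delta s_a||y_b|\le\tfrac14|y_b|^2+(\eu-1)^2|\delta s_a|^2 .
\]
By~\eqref{eq:D}, the terms in $y$ have a nonpositive sum. Now~\eqref{eq:smooth} follows from~\eqref{eq:sums} and $(\eu-1)^2+\eu-2<4$.

Next, consider one iteration $\zeta\to\tilde\zeta\to\zeta^+$. Write $z=z(\zeta)$, $\tilde z=z(\tilde\zeta)$, and
\[
\Gamma^2\defeq\sum_b\pi_bD_b|\xi_b-\tilde\xi_b|^2+\sum_a\mu_a|\lambda_a-\tilde\lambda_a|^2/W_a .
\]
By~\eqref{eq:sums}, $|\tilde s_a-s_a|\le\eta$. Thus, $W_a$ and $D_b$ change by a factor of at most $\eu^\eta$ between $\zeta$ and $\tilde\zeta$. Choose $\delta p_b=D_b(\tilde\xi_b-\xi_b)/8$ and $\delta s_a=(\tilde\lambda_a-\lambda_a)/(8W_a)$. Then $|\delta s_a|\le(1+\eu^\eta)/8\le1$, and~\eqref{eq:smooth} gives
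\[
0\le\mathcal D(\zeta+\delta,\tilde\zeta)=\mathcal D(\zeta,\tilde\zeta)+\langle z-\tilde z,\delta\rangle+\mathcal D(\zeta+\delta,\zeta)\le\mathcal D(\zeta,\tilde\zeta)-\frac{\Gamma^2}{16}.
\]
On the other hand, Cauchy--Schwarz,~\eqref{eq:sums}, and~\eqref{eq:D} show that all $\xi',\lambda'$ satisfy
\[
\sum_a\mu_aW_a|(M\xi')_a|^2\le\sum_b\pi_bD_b|\xi'_b|^2,\qquad
\sum_b\frac{\pi_b}{D_b}|(M^*\lambda')_b|^2\le\sum_a\frac{\mu_a}{W_a}|\lambda'_a|^2 .
\]
Since $g,D_b\ge1$, it follows that $\|F(\tilde z)-F(z)\|_\zeta\le2\Gamma$. The row components of $\zeta^+-\tilde\zeta=\eta(F(\tilde z)-F(z))$ have norm at most $2\eta$. Applying~\eqref{eq:smooth} at $\tilde\zeta$, we obtain
\[
\mathcal D(\zeta^+,\tilde\zeta)\le16\,\eu^\eta\eta^2\Gamma^2\le\Gamma^2/16\le\mathcal D(\zeta,\tilde\zeta).
\]
This inequality is equivalent to $\Psi(\zeta^+)-\Psi(\zeta)\le\eta\langle\tilde z,F(\tilde z)\rangle$.

Because $M\xi^\star=h$, one iteration therefore increases $\Psi(\zeta)-\langle p,\xi^\star\rangle$ by at most
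\[
\eta\langle\tilde z-(\xi^\star,0),F(\tilde z)\rangle=-\frac\eta g\langle\tilde\xi-\xi^\star,\tilde\xi\rangle\le\frac{\eta}{2g}\big(\|\xi^\star\|_c^2-\|\tilde\xi\|_c^2\big).
\]
We sum over the iterations and use $\Psi(0)\le0$, $\Psi\ge H(\cdot,\xi^\star)$, and Jensen's inequality. The final iterate satisfies
\[
-\frac12\|\xi^\star\|_c^2+\frac12\sum_a\mu_a\phi(s_a)\le\frac{T}{2g}\big(\|\xi^\star\|_c^2-\|\xi^c\|_c^2\big).
\]
Its row component is $s=Td^c$, which proves~\eqref{eq:key}.\qed

\subsection{Recursive feasibility, performance, and stability}
The effect of persistent disturbances on the cost is described by
\[
\Lambda^2\defeq\E\sum_{k\ge0}\alpha^k(k+1)^2\ell(x^\circ_k,u^\circ_k).
\]
We have $\Lambda=0$ if $w=0$, and $\Lambda^2\le4n(1-\alpha)^{-3}$ if $\alpha<1$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:g} and~\ref{ass:r} hold, let $\gamma,N,\nu$ be given by~\eqref{eq:par}, and let
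\begin{equation}
\label{eq:mbar}
\overline m\ \ge\ \frac{40}{\gamma}\left(4\log\frac\nu\gamma+N\log\frac{q^\nu}{\alpha}\right).
\end{equation}
For every $\hat x\in\mathcal A$, the input $u$ of Algorithm~\ref{alg} and the successor $x^+=f(\hat x,u,\omega)$ have the following properties.
\begin{enumerate}
\item[a)] We have $u\in\mathbb U$ and $x^+\in\mathcal A\subseteq\mathbb X$ for all $\omega$. This remains true if the data of each subsystem are any convex combination of its $q$ vertices.
\item[b)] The value function satisfies
\[
\beta\ell(\hat x,u)+\alpha\,\E V(x^+)\le\frac{1+\beta}{2}V(\hat x)+2(1-\beta)\Lambda^2 .
\]
\item[c)] If $w=0$ and $\alpha=1$, there is a plant-dependent constant $C$ such that the closed loop started at $\hat x$ satisfies $\E|x(t)|^2\le C\big(\frac{1+\beta}2\big)^t|\hat x|^2$. In the nominal case, this is exponential stability on $\mathcal A$.
\end{enumerate}
Each window evaluates at most $4\overline m(N+1)\nu q^{N\nu}$ projections per sampling time, and each input depends only on the states within distance $2\varrho$.
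\end{theorem}

\textit{Proof.} Let $\xi^\star$ be an exact admissible plan starting at $\hat x$. Average it over all uncertainty indices outside the tree of window $c$, and restrict the result to the blocks of that window. By independence, stage $k$ still depends only on indices of earlier stages. The constraint sets are convex, and the coefficients of the rows in the window do not depend on the averaged indices. We thus obtain a feasible point $\xi^{\star c}$ of~\eqref{eq:window}. Jensen's inequality and $\sum_c\pi_{cj}=1$ give $\sum_c\|\xi^{\star c}\|_c^2\le\|\xi^\star\|^2$.

We first bound the local residuals. Put $y=\gamma T$. Condition~\eqref{eq:mbar} gives $y\ge20$ and $\eu^{y/2}\ge(\nu/\gamma)^4(q^\nu/\alpha)^N$. Moreover, $\|\xi^{\star c}\|_c^2\le(2N+1)\nu\le3\nu/\gamma$, and Lemma~\ref{lem:weights} gives $\mu_a\ge(\alpha/q^\nu)^N\gamma^2/(2\nu^2)$. Since $T/g+1\le2y/\gamma$, Lemma~\ref{lem:solver} yields
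\[
\phi(Td_a^c)\le12\,y\,\nu^3\gamma^{-4}(q^\nu/\alpha)^N\le12\,y\,\eu^{y/2}\le\cosh y-1 .
\]
Hence, $|d^c_a|\le\gamma$ in every row of every window.

Next, let $S^2=\sum_c\|\xi^c\|_c^2$ and $\Theta^2=\sum_c\|d^c\|_c^2$. We sum~\eqref{eq:key} over $c$, use $\phi(s)\ge|s|^2/2$, and take the infimum over $\xi^\star$. This gives $S^2+\frac{gT}2\Theta^2\le(1+g/T)V(\hat x)$. By Cauchy--Schwarz and $T\ge20/\gamma$,
\begin{equation}
\label{eq:S}
S+g\Theta\le\sqrt{(1+2g/T)(1+g/T)V(\hat x)}\le\Big(1+\frac{g\gamma}{10}\Big)\sqrt{V(\hat x)} .
\end{equation}

We now join the windows. Regard all $\xi^c$ as functions of the global scenario, and set $\bar\xi_{k,j}=\sum_c\pi_{cj}\xi^c_{k,j}$ on the finite horizon. These values satisfy the constraints, $\bar\xi_0=(\hat x,u)$, and $\|\bar\xi\|\le S$. For $k<N$, the identity $\sum_c\mu_{ci}=1$ shows that the defect is
\[
\bar d_{k,i}=\sum_c\mu_{ci}d^c_{k,i}+\sum_bM_{(k,i),b}\sum_c(\pi_{cj(b)}-\mu_{ci})\xi^c_b ,
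\]
where $b$ runs over the blocks in row $(k,i)$ and $j(b)$ is the subsystem of $b$. The first term is at most $\gamma$ in $\|\cdot\|_\infty$ and, by Jensen's inequality, at most $\Theta$ in $\|\cdot\|$. We estimate the second term by~\eqref{eq:chi}. The numbers $(\sum_c\pi_{cj(b)}|\xi_b^c|^2)^{1/2}$ are at most $1$ and form a sequence of weighted norm $S$. By~\eqref{eq:L}, in each scenario the matrix of block norms of $M$ has row and column sums at most $1/2$, and hence spectral norm at most $1/2$. Also, the discount weight of a row never exceeds that of its blocks. Therefore,
\[
\|\bar d\|_\infty\le3\gamma,\qquad\|\bar d\|\le\Theta+2\gamma S .
\]

To reach an infinite horizon, let $\chi_k=\max\{0,1-k/N\}$ and $\xi_k=\chi_k\bar\xi_k+(1-\chi_k)\xi^\circ_k$. This plan is admissible and starts with $(\hat x,u)$. Its defect vanishes for $k\ge N$, and otherwise equals
\[
d_k=\chi_k\bar d_k-\frac{\beta}{LN}(\bar x_{k+1}-x^\circ_{k+1}).
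\]
Using $1-\chi_k\le\gamma k$, $L\ge2$, and $\|\xi^\circ\|\le\Lambda$, we find
\begin{equation}
\label{eq:final}
\|d\|_\infty\le4\gamma,\qquad\|d\|\le\Theta+\tfrac52\gamma S+\tfrac12\gamma\Lambda,\qquad\|\xi\|\le S+\gamma\Lambda .
\end{equation}
Since $4\gamma\le(1-\beta)r/g$, Lemma~\ref{lem:succ} gives $x^+\in\mathcal A$. For convex combinations of the local data, the successor is a convex combination of the vertex successors, with product weights. As $\mathcal A$ is convex, this proves~a).

Inequalities~\eqref{eq:S} and~\eqref{eq:final} give $\|\xi\|+g\|d\|\le(1+3g\gamma)\sqrt{V(\hat x)}+2g\gamma\Lambda$. With $g\gamma\le(1-\beta)/20$, it follows that
\begin{align*}
(\|\xi\|+g\|d\|)^2&\le(1+5g\gamma)\big((1+3g\gamma)V(\hat x)+2g\gamma\Lambda^2\big)\\
&\le\Big(1+\frac{1-\beta}2\Big)V(\hat x)+(1-\beta)\Lambda^2 .
\end{align*}
Substituting this into Lemma~\ref{lem:succ} proves~b).

In case c), part b) gives $\E V(x^+)\le\frac{1+\beta}2V(\hat x)$, and we always have $V(x)\ge|x|^2$. If $|\hat x|\le r/g$, correct the plan whose only nonzero entry is $x_0=\hat x$. The result is exact and admissible, so $V(\hat x)\le(1+g)^2|\hat x|^2$. If $|\hat x|>r/g$, we use that the above plan $\xi$ is bounded and vanishes from stage $N$ on. Lemma~\ref{lem:succ} then bounds $\E V(x^+)$ by a constant, and hence by a constant multiple of $|\hat x|^2$. Iterating~b) proves~c).

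Finally, a window has at most $(N+1)q^{N\nu}$ tree nodes with at most $2\nu$ blocks each, and every iteration projects twice. The input of subsystem $j$ uses only windows whose centers are within distance $\varrho$ of $j$.\qed

\bigskip
\noindent
Unlike~\eqref{eq:oldbound}, the bound~\eqref{eq:mbar} contains no unknown rate and no initialization error, and it needs no equality between finite and infinite-horizon values. In the nominal case with $\alpha=1$, it reads $\overline m\ge160\gamma^{-1}\log(\nu/\gamma)$. The next statement expresses the theorem in terms of the centralized benchmark.

\begin{corollary}
\label{cor:main}
Let one of the conditions of Proposition~\ref{prop:g} hold with constants $G$ and $\beta_0<1$, and let $0\in\mathcal C_\varepsilon$ for some $\varepsilon\in(0,1)$. Run Algorithm~\ref{alg} with
\[
g=\frac{2G}{1-\beta_0},\qquad\beta=1-\frac{\varepsilon r_0}{g},\qquad r=\frac{\varepsilon r_0}{2},
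\]
and with the least $\overline m$ satisfying~\eqref{eq:mbar}. Then, for every $x(0)\in\mathcal C_\varepsilon$, the closed loop satisfies all constraints at all times in all scenarios. If $\alpha<1$, its cost obeys
\[
\E\sum_{t\ge0}\alpha^t\ell(x(t),u(t))\le\frac{(1+\varepsilon/2)^2}{1-\varepsilon}J_\varepsilon(x(0))+\frac{8\,\varepsilon\, n}{(1-\varepsilon)(1-\alpha)^4}.
\]
If $w=0$, the last term can be dropped and $\alpha=1$ is allowed. If $v(s)\le v_0s^{\mathsf d}$ for all $s\ge1$, then
\[
\overline m=O\big(\varepsilon^{-2\mathsf d-4}\log^{\mathsf d}(2/\varepsilon)\big),
\]
and each window evaluates $\exp\big(O(\varepsilon^{-2\mathsf d-2}\log^{\mathsf d}(2/\varepsilon))\big)$ projections. The implied constants depend only on $G,\beta_0,r_0,q,\alpha,v_0$, and $\mathsf d$.
\end{corollary}

\textit{Proof.} Since $G\ge1$, we have $\beta-\beta_0\ge(1-\beta_0)/2$. Propositions~\ref{prop:g} and~\ref{prop:max} therefore provide both assumptions, the inclusion $\mathcal C_\varepsilon\subseteq\mathcal A$, and the bound on $V$. Feasibility follows from Theorem~\ref{thm:main}a). For the cost, multiply Theorem~\ref{thm:main}b) by $\alpha^t$, take expectations, sum over $t$, and use $1-\beta\le\varepsilon$. Lastly, $\gamma=\varepsilon^2r_0^2/(40g^2)$, and polynomial growth gives $\varrho=O(\gamma^{-1}\log\gamma^{-1})$ and $\nu\le v_0\varrho^{\mathsf d}$.\qed

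\section{Case Studies}
\label{sec:cases}

The following examples are analytical. They are written in convenient units; division of all variables by a fixed constant restores the normalization of Section~\ref{sec:problem}.

\subsection{Margins based on linear feedback}
Nonlinear feedback can reject bounded disturbances better than linear feedback~\cite{Stoorvogel}. For a small instance, take $y,z\in\mathbb R^3$, $u\in\mathbb R$, and
\[
y^+=w,\qquad z^+=y+u\mathbf 1,\qquad y\in[-2,2]^3,\quad z\in[-1,1]^3,\quad|u|\le2 .
\]
The disturbance vertices are $\pm w^1,\pm w^2,\pm w^3$, where $w^j$ has the entry $1.2$ in position $j$ and $-0.6$ elsewhere. Answering $y=\pm w^j$ by $u=\mp0.3$ keeps all entries of $z$ in $[-0.9,0.9]$. Thus $0\in\mathcal C_{0.1}$, and Corollary~\ref{cor:main} applies with $K=0$.

Now let the second input be affine in the first disturbance, $u_1=k^\tr w_0+k_0$. Since $\sum_jw^j=0$, the average over $j$ of the $j$-th entry of $z_2$ for $w_0=\pm w^j$ is $\pm1.2+k_0$. One of these two numbers lies outside $[-1,1]$. Every robust scheme that predicts two or more steps with affine policies is therefore infeasible at all states. In particular, no choice of $K$, $\mathbb Z$, and $\overline m$ lets the margins~\eqref{eq:old} absorb this disturbance.

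\subsection{A nominal chain}
The size dependence hidden in~\eqref{eq:oldbound} is a property of the algorithm and not only of its analysis. With superscripts for subsystems and $u^0=0$, consider
\begin{equation}
\label{eq:chain}
(y^i)^+=0,\qquad(z^i)^+=y^i+u^{i-1}-u^i,\qquad o^+=2z^1,\qquad i=1,\dots,n,
\end{equation}
where $o$ belongs to subsystem $1$. All variables are confined to $[-1,1]$. The initial state $\hat x$ has $y^i=0.99$ for all $i$, and zeros elsewhere. For $K=0$, $\beta_0=1/2$, and $r_{\mathbb Z}=0.01$, the minimum-trace ellipsoid of~\cite{Shi} has semi-axes $0.01$, $0.02$, and $0.08$ along $y^i$, $z^i$, and $o$.

The input $u^i=0.6$, followed by zeros, satisfies~\eqref{eq:old}. It also shows that $\hat x\in\mathcal A$ for $\beta=0.99$. As $A^3=0$ and $v(s)\le2s+1$, Theorem~\ref{thm:main} applies with an iteration count independent of $n$.

\begin{proposition}
Apply the algorithm of~\cite{Shi} to~\eqref{eq:chain}, with the above data, zero initialization, any horizon of length at least $3$, and any positive definite terminal weight. If $1\le\overline m\le n/600$, a state constraint is violated at time $2$.
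\end{proposition}

\textit{Proof.} The first decoupled QP enforces $|0.99+u^{i-1}-u^i|\le0.99$. Thus, the applied input satisfies $0\le u^1\le\dots\le u^n$. Since $o(2)=2(0.99-u^1)$, feasibility requires $u^1\ge0.49$, and hence $|u|^2>0.24\,n$. We show that $|u|^2\le144\,\overline m$.

Equip the variables $(u_0,x_1,u_1,\dots)$ with the inner product of the objective. Write the affine space of trajectories as $\bar\tau+\mathcal L$ with $\bar\tau\perp\mathcal L$, and let $\mathcal K$ be the product of the feasible sets of the decoupled QPs. Let $\tau$ be the consensus iterate, and write the multiplier term as $2\langle\mu,\xi\rangle$ with $\mu\perp\mathcal L$. The decoupled QPs minimize $\|\xi\|^2+2\langle\mu,\xi\rangle+\|\xi-\tau\|^2$ over $\mathcal K$. Their solution is $\xi=\Pi_{\mathcal K}\psi$, where $\psi=(\tau-\mu)/2$. The consensus step sets $\tau^+=\bar\tau+\Pi_{\mathcal L}(2\xi-\tau)$ and $\mu^+=\mu+2\xi-\tau-\tau^+$. Consequently,
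\begin{equation}
\label{eq:PR}
\psi_{m+1}=\bar\tau+(I-2\Pi_{\mathcal L})\rho_m,\qquad\rho_m\defeq\psi_m-\Pi_{\mathcal K}\psi_m ,
\end{equation}
where $I-2\Pi_{\mathcal L}$ is an isometry. Since $\psi_0=0\in\mathcal K$, we have $\rho_0=0$.

Let $\tau^\circ$ be the trajectory with zero inputs. For $e\in\mathcal L$ with first input $u$, a telescoping sum gives $\langle\tau^\circ,e\rangle=-0.99u^n-3.96u^1$. Hence $\|\tau^\circ-\bar\tau\|=\|\Pi_{\mathcal L}\tau^\circ\|\le5$. Setting the entry $z^1$ at stage $1$ of $\tau^\circ$ to zero produces a point $\tau'\in\mathcal K$ with zero inputs and $\|\tau'-\bar\tau\|\le6$.

The map $\rho_m\mapsto\rho_{m+1}$ in~\eqref{eq:PR} is nonexpansive, and $\|\rho_1\|\le6$. Thus, $\|\rho_m-\rho_{m-1}\|\le6$ and $\|\rho_m\|\le6m$. For $m\ge1$, the projection inequality yields
\[
\|\Pi_{\mathcal K}\psi_m-\tau'\|^2\le\|\psi_m-\tau'\|^2-\|\rho_m\|^2\le(6+\|\rho_{m-1}\|)^2-\|\rho_m\|^2\le12\cdot12m .
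\]
The applied input is a component of $\Pi_{\mathcal K}\psi_{\overline m-1}$, which proves the claim.\qed

\subsection{Networks without a growth bound}
For nominal plants, the effort in Theorem~\ref{thm:main} is polynomial in $n$ and $1/\gamma$ on every graph. Under uncertainty, it is exponential in the window size. The last example shows that a restriction on the graph is then needed, even for fixed $\varepsilon$.

\begin{proposition}
There is a family of plants with $q=3$, on graphs of bounded degree, that satisfy the hypotheses of Corollary~\ref{cor:main} other than the growth bound, with common constants $G,\beta_0,r_0,\varepsilon$, and that have the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can compute from the plant data an input $u\in\mathbb U$ with $f(0,u,\omega)\in\mathcal C_0$ for all $\omega$.
\end{proposition}

\textit{Proof.} We use three known facts.
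\begin{itemize}
\item For some $\delta\in(0,1/2]$, a polynomial-time reduction maps Boolean formulas to 3-CNF formulas in which each variable occurs five times. It preserves satisfiability, and for an unsatisfiable input, at most a fraction $1-\delta$ of the clauses can be satisfied simultaneously~\cite{Feige}.
\item For some $h_0>0$, graphs of bounded degree with edge expansion at least $h_0$ can be built in polynomial time on any number of vertices~\cite{Dinur}.
\item If satisfying assignments of uniquely satisfiable formulas can be found in polynomial time, then $\mathrm{NP}=\mathrm{RP}$~\cite{Valiant}.
\end{itemize}
By fixing one variable at a time, it suffices to decide which of two formulas is satisfiable, given that exactly one of them is.

Apply the reduction to both formulas. Take disjoint copies so that their clauses are indexed by the same set, and place an expander on that set. Each Boolean variable becomes a subsystem with the dynamics $b^+=w\in\{-1,1\}$. Each clause index $i$ becomes a subsystem with
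\[
(a_i')^+=u_i,\qquad a_i^+=a_i',\qquad(z_i^\iota)^+=y_i^\iota+(-1)^\iota a_i+\mathrm{in}_i^\iota,\qquad\iota=1,2 .
\]
Here, $(y^\iota_i)^+$ is the value $\pm b$ of the $\omega_i$-th literal in clause $i$ of formula $\iota$. The term $\mathrm{in}_i^\iota$ is the net inflow at $i$ of a flow on the expander, whose edge values are further inputs. The constraints are $z_i^\iota\in[-2,1-\delta/2]$, the bound $4/h_0$ on the modulus of the flows, and the bound $2$ on the modulus of all other variables. Degrees, block sizes, and coefficients are bounded, and any product of three matrices $A(\omega)$ vanishes. Thus, Proposition~\ref{prop:g}a) holds uniformly with $K=0$.

Suppose that formula $1$ is the satisfiable one, start at the origin, and apply $u_i=\delta$ at all times. From time $2$ on, the means of $y^1_i$ and $y_i^2$ are at most $1$ and $1-2\delta$, respectively; before that, $y$ and $a$ vanish. By expansion and the max-flow min-cut theorem, flows bounded by $2/h_0$ make $(z_i^\iota)^+$ independent of $i$. All these values then lie in $[-1-\delta,1-\delta]$. Hence $0\in\mathcal C_{\delta/2}$.

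Conversely, the uncertainty may select a satisfying assignment at time $0$ and true literals at time $1$. Net inflows sum to zero, so the mean of $z_i^1(3)$ is then $1$ minus the mean of $u_i(0)$. For every safe first input, the latter mean is therefore at least $\delta/2$. If formula $2$ is the satisfiable one, the same arguments give $0\in\mathcal C_{\delta/2}$ and a mean of at most $-\delta/2$. The sign of the mean identifies the satisfiable formula.\qed

\section{Conclusions and Outlook}
For robustly stabilizable linear networks with compact convex separable constraints and some reserve against the disturbances, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} give an explicit number of parallel iterations that ensures robust recursive feasibility on a nearly maximal domain. Under polynomial growth and uniform constants, neither this number nor the number of projections per subsystem depends on the size of the network. These are scaling results. The constants are large, the local scenario trees are very large for small margins, and no numerical performance is claimed. It remains open whether the exponents in Corollary~\ref{cor:main} can be reduced, for example by pruning the trees.

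\begin{thebibliography}{00}

\bibitem{Rubagotti}
M.~Rubagotti, P.~Patrinos, and A.~Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' {\em IEEE Transactions on Automatic Control}, vol.~59, no.~6, 2014.

\bibitem{Giselsson}
P.~Giselsson and A.~Rantzer, ``On feasibility, stability and performance in distributed model predictive control,'' {\em IEEE Transactions on Automatic Control}, vol.~59, no.~4, 2014.

\bibitem{Koehler}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Distributed model predictive control---Recursive feasibility under inexact dual optimization,'' {\em Automatica}, vol.~102, 2019.

\bibitem{Shi}
J.~Shi, Y.~Jiang, J.~Oravec, and B.~Houska, ``Parallel MPC for linear systems with state and input constraints,'' arXiv:2207.00037, 2022.

\bibitem{Jiang}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica, ``Parallel MPC for linear systems with input constraints,'' {\em IEEE Transactions on Automatic Control}, vol.~66, no.~7, 2021.

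\bibitem{Srikanthan}
A.~Srikanthan, A.~Karapetyan, V.~Kumar, and N.~Matni, ``Closed-loop analysis of ADMM-based suboptimal linear model predictive control,'' arXiv:2409.11351, 2024.

\bibitem{Chisci}
L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: Predictive control with restricted constraints,'' {\em Automatica}, vol.~37, no.~7, 2001.

\bibitem{Goulart}
P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' {\em Automatica}, vol.~42, no.~4, 2006.

\bibitem{AmoAlonso}
C.~Amo Alonso, J.~S. Li, N.~Matni, and J.~Anderson, ``Robust distributed and localized model predictive control,'' arXiv:2103.14171, 2021.

\bibitem{vanDijk}
S.~van Dijk, W.~P.~M.~H. Heemels, and P.~Chanfreut Palacio, ``Online adaptive clustering in robust distributed model predictive control,'' arXiv:2611.13923, 2026.

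\bibitem{Scokaert}
P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~43, no.~8, 1998.

\bibitem{Blanchini}
F.~Blanchini, ``Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions,'' {\em IEEE Transactions on Automatic Control}, vol.~39, no.~2, 1994.

\bibitem{Rungger}
M.~Rungger and P.~Tabuada, ``Computing robust controlled invariant sets of linear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~62, no.~7, 2017.

\bibitem{Shin}
S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.

\bibitem{Xu}
E.~Xu, S.~Kar, and G.~Qu, ``Distributed truncated predictive control for networked systems under uncertainty: Stability and near-optimality guarantee,'' arXiv:2310.06194, 2023.

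\bibitem{Stomberg}
G.~Stomberg, M.~Raetsch, A.~Engelmann, and T.~Faulwasser, ``Large problems are not necessarily hard: A case study on distributed NMPC paying off,'' arXiv:2411.05627, 2024.

\bibitem{Floreen}
P.~Flor\'een, P.~Kaski, T.~Musto, and J.~Suomela, ``Approximating max-min linear programs with local algorithms,'' arXiv:0710.1499, 2007.

\bibitem{Nesterov}
Y.~Nesterov, ``Dual extrapolation and its applications to solving variational inequalities and related problems,'' {\em Mathematical Programming}, vol.~109, 2007.

\bibitem{Sherman}
J.~Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in {\em Proceedings of the 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{Jambulapati}
A.~Jambulapati and K.~Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.

\bibitem{Stoorvogel}
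A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~40, no.~4, 1995.

\bibitem{Feige}
U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' {\em Journal of the ACM}, vol.~45, no.~4, 1998.

\bibitem{Dinur}
I.~Dinur, ``The PCP theorem by gap amplification,'' {\em Journal of the ACM}, vol.~54, no.~3, 2007.

\bibitem{Valiant}
L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' {\em Theoretical Computer Science}, vol.~47, 1986.

\end{thebibliography}
\end{document}
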